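\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\br}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\half}{\tfrac12}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}
\title{Sharp Rates and Iterate Convergence for the\\ Bregman Douglas-Rachford Splitting Method}
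\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we strengthen the convergence theorem of Ma, Xiao and Zhao for the Bregman Douglas-Rachford splitting (BDRS) method. Their theorem gives the rate $O(\log N/\sqrt N)$ for the sum of two Lipschitz convex functions. Without changing the algorithm, we prove the ergodic rate $O(N^{-3/4})$, and only one function needs to be Lipschitz. The result holds for every strongly convex kernel with a Lipschitz inverse Hessian, including the entropy on the simplex. For the entropy we prove a matching lower bound, valid for all nonincreasing step sizes and all ways of averaging the iterates. For the Bregman Peaceman-Rachford splitting method, the sharp rate is $N^{-2/3}$. We also prove that the iterates of BDRS converge for every maximal monotone inclusion with an interior solution and a bounded first operator, using the step sizes $(k+1)^{-\alpha}$ with $1/4<\alpha\le 1/2$.
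\end{abstract}

\section{Introduction}

This paper concerns a non-Euclidean version of the Douglas-Rachford splitting method (DRS) \cite{DR56,LM79} for the monotone inclusion problem
\be\label{inclusion}
0\in A(x)+B(x),
\ee
with maximal monotone operators $A$ and $B$. Let $h$ be a Legendre function, called the kernel, and let $J^h_T:=(\nabla h+T)^{-1}\circ\nabla h$ be the Bregman resolvent \cite{Eck93}. Ma, Xiao and Zhao \cite{MXZ} introduced the iteration
\begin{subequations}\label{alg}
\begin{align}
x^k&:=J^h_{\gamma_kB}(z^k),\\
y^k&:=J^h_{\gamma_kA}\circ\nabla h^*\big(2\nabla h(x^k)-\nabla h(z^k)\big),\\
z^{k+1}&:=\nabla h^*\big(\nabla h(z^k)+\mu(\nabla h(y^k)-\nabla h(x^k))\big),
\end{align}
\end{subequations}
with step sizes $\gamma_k>0$. The choice $\mu=1$ is the Bregman DRS (BDRS), and $\mu=2$ is the Bregman Peaceman-Rachford splitting method (BPRS). With $A=\partial f$ and $B=\partial g$, these methods address the convex problem
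\be\label{min}
\min_{x\in\X}\ F(x):=f(x)+g(x),
\ee
where $\X$ is the closure of $\dom h$.

The main convergence theorem of \cite{MXZ} (Theorem B.1) treats \eqref{min} when $h$ is strongly convex and both $f$ and $g$ have bounded subgradients. With $\gamma_k$ of order $1/\sqrt k$, it bounds the best objective error in $N$ iterations by $O(\log N/\sqrt N)$. Mirror descent \cite{NY83,BT03} achieves this rate without evaluating any resolvent, while the Euclidean DRS has the ergodic rate $O(1/N)$. The theorem also leaves open whether the iterates converge, and it does not cover \eqref{inclusion}. Subsequent work, reviewed in Section \ref{sec:OT}, has concentrated on matrix scaling and optimal transport (OT). We know of no better rate for BDRS on general nonsmooth convex problems.

{\bf Our contributions.} We analyze the iteration \eqref{alg} as it stands and obtain the following results.
\begin{enumerate}[(i)]
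\item We prove that BDRS has the ergodic rate $O(N^{-3/4})$ when $h$ is strongly convex and $(\nabla^2h)^{-1}$ is Lipschitz (Theorem \ref{thm:rate}). Only $g$ has to be Lipschitz, so $f$ may be an indicator function. For the entropy on the simplex the bound is $9G(D/N)^{3/4}$, where $G$ is the Lipschitz constant and $D$ bounds the initial Bregman distance.
\item We prove convergence of the iterates, both for \eqref{inclusion} with an interior solution and for \eqref{min}, when $B$ is bounded (Theorem \ref{thm:iterates}). Strong convexity of $h$ is not needed, so the entropy on the orthant is covered. The step sizes of \cite{MXZ} are allowed.
\item We improve the rate of BPRS in \cite[Theorem A.2]{MXZ} to $O(N^{-2/3})$ for the kernels in (i) (Theorem \ref{thm:BPRS}).
\item We show that, for the entropy on the simplex, the bounds in (i) and (iii) are sharp in $G$, $D$ and $N$ over all nonincreasing step sizes. We also show that strong convexity of $h$ alone does not give a bound better than $N^{-1/2}$, so some additional assumption on the kernel is necessary (Theorem \ref{thm:lower}).
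\end{enumerate}

{\bf Organization.} Section \ref{sec:prelim} fixes the setting and reviews earlier results. Sections \ref{sec:BDRS} and \ref{sec:BPRS} analyze BDRS and BPRS, respectively. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:conclusion} lists what remains open. The appendix constructs the periodic orbits needed for the lower bound for BDRS.

\section{Preliminaries and Existing Convergence Results}\label{sec:prelim}

Let $\E$ be a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Throughout, $h$ is a Legendre function \cite[Section 26]{Roc70} whose conjugate $h^*$ is finite everywhere. We write $U:=\operatorname{int}\dom h$, so that $\nabla h:U\to\E^*$ is a bijection with inverse $\nabla h^*$. The Bregman distance $D_h(u,x):=h(u)-h(x)-\langle\nabla h(x),u-x\rangle$ satisfies
\be\label{fenchel}
D_h(u,\nabla h^*(\zeta))=h(u)+h^*(\zeta)-\langle\zeta,u\rangle .
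\ee
If $h$ is $\sigma$-strongly convex, then $D_h(u,x)\ge\frac\sigma2\|u-x\|^2$ and $\nabla h^*$ is $(1/\sigma)$-Lipschitz.

\begin{definition}\label{def:regular}
The kernel $h$ is $L$-regular if it is $C^2$ on $U$ with positive definite Hessian, and $H(x):=\nabla^2h(x)^{-1}$ satisfies
\[
\|(H(x)-H(y))v\|\le L\|x-y\|\,\|v\|_*\qquad\text{for all }x,y\in U,\ v\in\E^*.
\]
By convention, every kernel is $\infty$-regular.
\end{definition}

\begin{example}\label{ex:kernels}
\begin{enumerate}[(i)]
\item Quadratic: $H$ is constant, so $L=0$.
\item Boltzmann-Shannon entropy on $\br^n_+$: $H(x)=\diag(x)$, so $L=1$ in the $\ell_1$ norm.
\item Simplex entropy: let $h(x)=\sum_ix_i\log x_i$ on the probability simplex $\Delta^n$. Here $\E$ is the affine hull of $\Delta^n$, with any choice of origin and with the $\ell_1$ norm. Dual vectors are vectors in $\br^n$ modulo constants, and $\|v\|_*=\min_c\|v-c\mathbf 1\|_\infty$. We have $[\nabla h^*(\zeta)]_i=e^{\zeta_i}/\sum_je^{\zeta_j}$ and $\sigma=1$. Moreover,
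\[
\langle v',H(x)v\rangle=\textstyle\sum_ix_iv_iv_i'-\langle v,x\rangle\langle v',x\rangle
\]
is $3$-Lipschitz on $\Delta^n$ when $\|v\|_\infty,\|v'\|_\infty\le1$. Thus we may take $L=3$.
\end{enumerate}
\end{example}

These kernels also have the following standard property, which we use only in Theorem \ref{thm:iterates}(ii):
\be\label{boundary}
\dom h\text{ is closed, and }D_h(u,p^j)\to0\text{ whenever }U\ni p^j\to u.
\ee

\subsection{BDRS and BPRS in the Mirror Space}

We assume that $\dom A$ and $\dom B$ both meet $U$. For $T\in\{A,B\}$, the operator $\nabla h+\gamma T$ is then maximal monotone by Rockafellar's sum theorem. It is strictly monotone, and it is coercive because $h(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Hence every dual vector has exactly one preimage, which lies in $U$. With $\zeta^k:=\nabla h(z^k)$, the iterates \eqref{alg} are therefore the \emph{unique} solution of
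\begin{subequations}\label{mirror}
\begin{align}
\nabla h(x^k)&=\zeta^k-\gamma_kb^k, & b^k&\in B(x^k),\\
\nabla h(y^k)&=\zeta^k-2\gamma_kb^k-\gamma_ka^k, & a^k&\in A(y^k),\\
\zeta^{k+1}&=\zeta^k-\mu\gamma_k(a^k+b^k).
\end{align}
\end{subequations}

Whenever we consider \eqref{min}, we take $A=\partial f$ and $B=\partial g$ and assume that
\be\label{fg}
f\text{ is proper, closed and convex},\quad \dom f\cap U\neq\emptyset,\quad g\text{ is convex and $G$-Lipschitz on }\E .
\ee
If $g$ is $G$-Lipschitz only on $\X$, it can be replaced by $\inf_{y\in\X}\{g(y)+G\|\cdot-y\|\}$, which changes neither the problem nor the iterates.

\subsection{Existing Results for General Convex Problems}

The proofs in \cite{MXZ}, which build on Bo\c t and B\"ohm \cite{BB19}, treat each reflection as a proximal step followed by a subgradient step. This costs an error of order $\gamma_k^2$ per iteration. We reduce the error to order $\gamma_k^4$ for BDRS and to order $\gamma_k^3$ for BPRS.

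In the Euclidean case there is no such error. Ergodic $O(1/N)$ bounds were proved by He and Yuan \cite{HY12} and by Davis and Yin \cite{DY16}, and we borrow from this literature the use of an arbitrary dual vector in the energy function. Euclidean DRS with varying step sizes is studied in \cite{LRVZ,LT19}. The condition $\sum_k\gamma_k^2=\infty$ used below goes back to the work of Br\'ezis and Lions \cite{BL78} on the proximal point method. An earlier Bregman generalization of operator splitting is due to Niwa and Kleijn \cite{NK18}.

\subsection{Existing Results for Matrix Scaling and Optimal Transport}\label{sec:OT}

In the splitting of OT proposed in \cite{MXZ}, both operators are unbounded. Ma \cite{Ma26a} proved convergence for matrix scaling under a bound on the cross-ratios of the matrix, and later found an instance on which BDRS cycles \cite{Ma26b}. Lemley \cite{Lem26} enlarged the class of convergent instances and found attracting cycles for $4\times3$ matrices. Hou and Toh \cite{HT26} proved linear convergence of a Bregman ADMM for OT when the penalty is sufficiently large. As explained in \cite{XM26}, their scheme contains the BDRS updates. Our convergence theorems concern a different class of problems, in which one operator is bounded and no other structure is assumed.

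\section{Convergence of the Bregman Douglas-Rachford Splitting Method}\label{sec:BDRS}

In this section $\mu=1$. For $x\in U$ and $v\in\E^*$, define $\Phi_v(x):=\nabla h^*(\nabla h(x)+v)$ and
\be\label{rho}
\rho_v(x):=h^*(\nabla h(x)+v)-h^*(\nabla h(x))-\langle v,x\rangle=\int_0^1\langle v,\Phi_{sv}(x)-x\rangle\,ds\ \ge0 .
\ee
From \eqref{fenchel} we obtain
\be\label{shift}
D_h(u,\Phi_v(x))=D_h(u,x)+\langle v,x-u\rangle+\rho_v(x).
\ee
For a quadratic kernel, $\rho_v(x)$ is independent of $x$ and even in $v$. The next lemma measures how far a regular kernel is from having these two properties.

\begin{lemma}\label{lem:rho}
Let $x,y\in U$ and $L<\infty$.
\begin{enumerate}[(i)]
\item If $h$ is $\sigma$-strongly convex, then $\rho_v(x)\le\|v\|_*^2/(2\sigma)$.
\item If $h$ is $L$-regular and $L\|v\|_*\le1$, then $|\rho_v(y)-\rho_v(x)|\le L\|v\|_*^2\|y-x\|$.
\item If $h$ is $\sigma$-strongly convex and $L$-regular, then $|\rho_v(x)-\rho_{-v}(x)|\le L\|v\|_*^3/(3\sigma)$.
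\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{rho} and $\|\Phi_{sv}(x)-x\|\le s\|v\|_*/\sigma$. If $h$ is $L$-regular, then $\nabla^2h^*=H\circ\nabla h^*$, so
\be\label{ode}
\tfrac{d}{ds}\Phi_{sv}(x)=H(\Phi_{sv}(x))v .
\ee
Thus $p(s):=\Phi_{sv}(y)-\Phi_{sv}(x)$ satisfies $\|p'(s)\|\le L\|v\|_*\|p(s)\|$. For $s\in[0,1]$ and $L\|v\|_*\le1$, Gronwall's inequality gives
\[
\|p(s)-p(0)\|\le(e^{sL\|v\|_*}-1)\|y-x\|\le2sL\|v\|_*\|y-x\|.
\]
Since $\rho_v(y)-\rho_v(x)=\int_0^1\langle v,p(s)-p(0)\rangle ds$, this proves (ii). Finally, Taylor's formula gives
\[
\rho_v(x)-\rho_{-v}(x)=\int_0^1(1-s)\big\langle v,\big(H(\Phi_{sv}(x))-H(\Phi_{-sv}(x))\big)v\big\rangle ds .
\]
Together with $\|\Phi_{sv}(x)-\Phi_{-sv}(x)\|\le2s\|v\|_*/\sigma$, this proves (iii).
\end{proof}

For arbitrary $u\in\dom h$ and $\lambda\in\E^*$, define
\be\label{energy}
\begin{gathered}
w^k:=\nabla h^*(\zeta^k-\gamma_k\lambda),\qquad V_k:=D_h(u,w^k),\qquad v^k:=\gamma_k(b^k-\lambda),\\
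M_k:=\langle b^k-\lambda,x^k-u\rangle+\langle a^k+\lambda,y^k-u\rangle .
\end{gathered}
\ee

\begin{lemma}\label{lem:energy}
The iterates of BDRS satisfy
\be\label{one-step}
V_{k+1}+\gamma_kM_k\le V_k+e_k+(\gamma_k-\gamma_{k+1})\langle\lambda,w^{k+1}-u\rangle,
\ee
where $e_k:=\rho_{v^k}(y^k)-\rho_{v^k}(x^k)-D_h(y^k,x^k)$.
\end{lemma}

\begin{proof}
Let $V_k':=D_h(u,\nabla h^*(\zeta^{k+1}-\gamma_k\lambda))$. The right-hand side of \eqref{fenchel} is convex in $\zeta$ with gradient $\nabla h^*(\zeta)-u$. Hence
\be\label{step-change}
V_{k+1}\le V_k'+(\gamma_k-\gamma_{k+1})\langle\lambda,w^{k+1}-u\rangle .
\ee
By \eqref{mirror},
\[
\zeta^k-\gamma_k\lambda=\nabla h(x^k)+v^k,\qquad \zeta^{k+1}-\gamma_k\lambda=\nabla h(y^k)+v^k .
\]
The same vector $v^k$ appears in both equations. Applying \eqref{shift} twice gives
\[
V_k-V_k'=D_h(u,x^k)-D_h(u,y^k)+\langle v^k,x^k-y^k\rangle+\rho_{v^k}(x^k)-\rho_{v^k}(y^k).
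\]
Since $\nabla h(x^k)-\nabla h(y^k)=\gamma_k(a^k+b^k)$, the three-point identity \cite{CT93} reads
\[
D_h(u,x^k)-D_h(u,y^k)=D_h(y^k,x^k)+\gamma_k\langle a^k+b^k,y^k-u\rangle .
\]
Also, $\gamma_kM_k=\langle v^k,x^k-y^k\rangle+\gamma_k\langle a^k+b^k,y^k-u\rangle$. Therefore $V_k-V_k'=\gamma_kM_k-e_k$, and \eqref{one-step} follows from \eqref{step-change}.
\end{proof}

When $B$ is bounded, the first two terms of $e_k$ differ by $O(\gamma_k^2\|y^k-x^k\|)$. The third term absorbs this difference up to $O(\gamma_k^4)$, and no bound on $a^k$ is needed. Both theorems of this section rest on this observation.

\subsection{Application to Convex Minimization: The Rate $N^{-3/4}$}

Let $R\in(0,\infty]$ be the diameter of $\X$. Define
\[
\Gamma_N:=\sum_{k<N}\gamma_k,\qquad \bar y^N:=\frac1{\Gamma_N}\sum_{k<N}\gamma_ky^k,\qquad
C_N(u):=2D_h(u,z^0)+\frac{\gamma_0^2G^2}{\sigma}+(\gamma_0-\gamma_{N-1})GR .
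\]
For a constant step size the last term is zero, even if $R=\infty$.

\begin{theorem}\label{thm:rate}
Assume \eqref{fg}. Let $h$ be $\sigma$-strongly convex and $L$-regular with $L\in[0,\infty]$, and let $(\gamma_k)$ be nonincreasing. Then, for all $u\in\dom h\cap\dom f$ and $N\ge1$, BDRS satisfies
\be\label{rate}
F(\bar y^N)-F(u)\le\frac1{\Gamma_N}\Big(C_N(u)+\frac{2G^2}{\sigma}\sum_{k<N}\gamma_k^2\min\{1,\,4L^2G^2\gamma_k^2\}\Big).
\ee
In particular, if $L<\infty$, a constant step size of order $N^{-1/4}$ gives the rate $O(N^{-3/4})$. If also $R<\infty$, then $\gamma_k=(k+1)^{-1/4}$ gives $O(N^{-3/4}\log N)$ for all $N$ simultaneously.
\end{theorem}

\begin{proof}
The iterates do not depend on $\lambda$, so we may choose $\lambda\in\partial g(\bar y^N)$. Then $\|\lambda\|_*\le G$ and $\|v^k\|_*\le s_k:=2G\gamma_k$. Since $\bar y^N$ does not depend on $\gamma_N$, we may also set $\gamma_N=\gamma_{N-1}$.

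The subgradient inequalities give
\be\label{M-lower}
M_k\ge g(x^k)+f(y^k)-F(u)+\langle\lambda,y^k-x^k\rangle .
\ee
We insert $g(x^k)\ge g(\bar y^N)+\langle\lambda,x^k-\bar y^N\rangle$ and sum with weights $\gamma_k$. The terms containing $\lambda$ cancel, and convexity of $f$ yields
\be\label{jensen}
\sum_{k<N}\gamma_kM_k\ge\Gamma_N\big(F(\bar y^N)-F(u)\big).
\ee
Next, $w^0=\Phi_{-\gamma_0\lambda}(z^0)$. By \eqref{shift}, Lemma \ref{lem:rho}(i) and Young's inequality,
\[
V_0\le D_h(u,z^0)+\gamma_0G\sqrt{2D_h(u,z^0)/\sigma}+\frac{\gamma_0^2G^2}{2\sigma}\le2D_h(u,z^0)+\frac{\gamma_0^2G^2}\sigma .
\]
As the step sizes are nonincreasing, it follows that
\be\label{initial}
V_0+\sum_{k<N}(\gamma_k-\gamma_{k+1})\langle\lambda,w^{k+1}-u\rangle\le C_N(u).
\ee
It remains to bound $e_k$. Lemma \ref{lem:rho}(i) always gives $e_k\le\rho_{v^k}(y^k)\le s_k^2/(2\sigma)$. If $Ls_k\le1$, then Lemma \ref{lem:rho}(ii) gives
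\[
e_k\le Ls_k^2\|y^k-x^k\|-\frac\sigma2\|y^k-x^k\|^2\le\frac{L^2s_k^4}{2\sigma}.
\]
In all cases, $e_k\le s_k^2\min\{1,L^2s_k^2\}/(2\sigma)$. Summing \eqref{one-step} and using \eqref{jensen}, \eqref{initial} and $V_N\ge0$ proves \eqref{rate}.
\end{proof}

\begin{corollary}\label{cor:simplex}
Assume \eqref{fg} and let $h$ be the simplex entropy. Let $u$ solve \eqref{min} and let $D\ge\max\{D_h(u,z^0),1/N\}$. Then BDRS with $\gamma_k\equiv\gamma:=(D/N)^{1/4}/(3G)$ satisfies
\[
F(\bar y^N)-F(u)\le9G(D/N)^{3/4}.
\]
For the uniform starting point in $\Delta^n$, $n\ge3$, one may take $D=\log n$.
\end{corollary}

\begin{proof}
With $\sigma=1$ and $L=3$, the bound \eqref{rate} is at most $2D/(\gamma N)+\gamma G^2/N+72\gamma^3G^4$. Since $1/N\le(D/N)^{1/2}$, this is at most $(6+\frac13+\frac83)G(D/N)^{3/4}$.
\end{proof}

\begin{remark}
For $L=0$ and a constant step size, \eqref{rate} is the classical $O(1/N)$ bound. For $L=\infty$, $R<\infty$ and $\gamma_k=(k+1)^{-1/2}$, it gives the order $\log N/\sqrt N$ of \cite{MXZ}, now without any Lipschitz or full-domain assumption on $f$. The error in \cite{MXZ} is measured at the points $z^k$. We use the points $y^k$ because, even in the Euclidean case, a fixed point $z$ is generally displaced from the solution by an amount of order $\gamma$.
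\end{remark}

\subsection{Convergence of the Iterates}

\begin{theorem}\label{thm:iterates}
Let $h$ be $L$-regular with $L<\infty$, and suppose that $\|b\|_*\le G$ for all $x\in U$ and $b\in B(x)$. Let $(\gamma_k)$ be nonincreasing with $\sum_k\gamma_k^4<\infty$. Then the following hold for BDRS started at any $z^0\in U$.
\begin{enumerate}[(i)]
\item If \eqref{inclusion} has a solution in $U$ and $\sum_k\gamma_k^2=\infty$, then $x^k$, $y^k$ and $z^k$ converge to a common solution of \eqref{inclusion} in $U$.
\item Assume \eqref{fg} and \eqref{boundary}. If \eqref{min} has a solution and $\sum_k\gamma_k=\infty$, then $x^k$, $y^k$ and $z^k$ converge to a common solution of \eqref{min}.
\end{enumerate}
Thus $\gamma_k=\gamma_0(k+1)^{-\alpha}$, with any $\gamma_0>0$, is allowed for $\alpha\in(\frac14,\frac12]$ in (i) and for $\alpha\in(\frac14,1]$ in (ii).
\end{theorem}

\begin{proof}
We first derive two substitutes for strong convexity. By regularity there is $K>0$ such that the operator norm of $H(x)$ is at most $K(1+\|x\|)$ on $U$. By \eqref{ode} and Gronwall's inequality,
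\be\label{displacement}
\|\Phi_v(x)-x\|\le(e^{K\|v\|_*}-1)(1+\|x\|).
\ee
The Cauchy-Schwarz inequality gives $\langle\nabla^2h(p)d,d\rangle\ge\|d\|^2/\|H(p)\|$ for $p\in U$. Let $x\in U$, $y\in\dom h$ and $m:=1+\min\{\|x\|,\|y\|\}$. Taylor's formula on the segment from $x$ to $y$, with a passage to the limit if $y\notin U$, gives $\|y-x\|^2\le2K(m+\|y-x\|)D_h(y,x)$. Therefore
\be\label{growth}
\|y-x\|\le2KD_h(y,x)+\sqrt{2KmD_h(y,x)} .
\ee

Call a pair $(u,\lambda)\in\dom h\times\E^*$ \emph{admissible} if $M_k\ge0$ for all $k$. Fix such a pair, and write $W_k:=1+V_k$ and $D_k:=D_h(y^k,x^k)$. Below, $c$ denotes constants independent of $k$. By \eqref{growth}, $1+\|w^k\|\le cW_k$. Since $x^k=\Phi_{-v^k}(w^k)$, $z^k=\Phi_{\gamma_k\lambda}(w^k)$ and $\|v^k\|_*\le c\gamma_k$, inequality \eqref{displacement} gives
\be\label{close}
\|x^k-w^k\|+\|z^k-w^k\|\le c\gamma_kW_k,\qquad 1+\|x^k\|\le cW_k .
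\ee
Because $\gamma_k\to0$, Lemma \ref{lem:rho}(ii), \eqref{growth} and Young's inequality show that, for large $k$,
\[
e_k\le c\gamma_k^2\big(D_k+\sqrt{W_kD_k}\big)-D_k\le c\gamma_k^4W_k-\half D_k .
\]
Substituting this into \eqref{one-step}, we get
\[
\big(1-c(\gamma_k-\gamma_{k+1})\big)W_{k+1}+\gamma_kM_k+\half D_k\le(1+c\gamma_k^4)W_k .
\]
The sequences $\gamma_k-\gamma_{k+1}$ and $\gamma_k^4$ are nonnegative and summable, so $W_k$ is bounded. Consequently $W_{k+1}-W_k+\gamma_kM_k+\half D_k$ is bounded above by a summable sequence. Using also \eqref{growth}, we conclude that for every admissible pair,
\be\label{fejer}
V_k\text{ converges},\qquad\sum_k\gamma_kM_k<\infty,\qquad\sum_k\|x^k-y^k\|^2<\infty .
\ee
By \eqref{close}, the sequences $x^k,y^k,z^k,w^k$ are bounded and their pairwise differences tend to zero.

(i) Take $u\in U$ and $\lambda\in B(u)$ with $-\lambda\in A(u)$. This pair is admissible by monotonicity. Since $u\in U$, the function $h^*-\langle\cdot,u\rangle$ has bounded sublevel sets \cite[Corollary 14.2.2]{Roc70}. By \eqref{fenchel} and the boundedness of $V_k$, the sequence $\zeta^k$ is bounded. So are $\nabla h(x^k)=\zeta^k-\gamma_kb^k$ and $\nabla h(y^k)=\zeta^{k+1}-\gamma_kb^k$. Hence $x^k$ and $y^k$ stay in a compact convex subset of $U$, on which $\nabla h$ is Lipschitz. It follows that
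\[
\sum_k\gamma_k^2\|a^k+b^k\|_*^2=\sum_k\|\nabla h(x^k)-\nabla h(y^k)\|_*^2<\infty .
\]
As $\sum_k\gamma_k^2=\infty$, there is a subsequence along which $a^k+b^k\to0$, $b^k\to\bar\lambda$ and $x^k,y^k\to\bar u\in U$. The graphs of $A$ and $B$ are closed, so $\bar\lambda\in B(\bar u)$ and $-\bar\lambda\in A(\bar u)$. Thus $(\bar u,\bar\lambda)$ is admissible. For this pair $V_k\to0$ along the subsequence, and hence along the whole sequence by \eqref{fejer}. Now \eqref{growth} gives $w^k\to\bar u$, which proves (i).

(ii) Let $u$ be any solution of \eqref{min}. Since $g$ is continuous, there is $\lambda\in\partial g(u)$ such that $f(y)\ge f(u)-\langle\lambda,y-u\rangle$ for all $y\in\X$. The right-hand side of \eqref{M-lower} is then nonnegative, so $(u,\lambda)$ is admissible. Inequality \eqref{M-lower} also gives
\[
F(y^k)-F(u)\le M_k+2G\|x^k-y^k\| .
\]
By \eqref{fejer} and $\sum_k\gamma_k=\infty$, we have $\liminf_kM_k=0$. Since $F$ is closed, a subsequence of $y^k$ converges to a solution $\bar u$. As just shown, $\bar u$ belongs to an admissible pair. For that pair, $V_k\to0$ along the subsequence by \eqref{boundary}, and we finish as in (i).
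\end{proof}

\begin{remark}
The condition $\sum_k\gamma_k^2=\infty$ in (i) is necessary. Take $h=\half\|\cdot\|_2^2$ on $\br^2$ and $B=0$, and let $A$ be the rotation by a right angle. In this classical example the only solution is $0$, and $\|z^{k+1}\|_2^2=\|z^k\|_2^2/(1+\gamma_k^2)$. The assumption on $B$ cannot simply be deleted either. The matrix scaling counterexamples of \cite{Ma26b,Lem26} involve two normal cones, whose resolvents do not depend on the step size.
\end{remark}

\section{Convergence of the Bregman Peaceman-Rachford Splitting Method}\label{sec:BPRS}

For $\mu=2$ the negative term $-D_h(y^k,x^k)$ is no longer available. We use instead that $\rho_v$ is almost even in $v$.

\begin{theorem}\label{thm:BPRS}
In addition to the assumptions of Theorem \ref{thm:rate}, let $L<\infty$ and let $f$ be $G$-Lipschitz. Then BPRS satisfies
\[
F(\bar y^N)-F(u)\le\frac1{2\Gamma_N}\Big(C_N(u)+\frac{16LG^3}{3\sigma}\sum_{k<N}\gamma_k^3\Big).
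\]
With $h$, $u$ and $D$ as in Corollary \ref{cor:simplex}, the constant step size $\gamma=(D/N)^{1/3}/(2G)$ gives $F(\bar y^N)-F(u)\le5G(D/N)^{2/3}$.
\end{theorem}

\begin{proof}
Take $\lambda\in\partial g(\bar y^N)$ and $\gamma_N=\gamma_{N-1}$. We keep the notation \eqref{energy} and $V_k'$, and note that \eqref{step-change}, \eqref{jensen} and \eqref{initial} do not depend on $\mu$. Put $\tilde v^k:=\gamma_k(a^k+\lambda)$. By \eqref{mirror} with $\mu=2$,
\[
w^k=\Phi_{v^k}(x^k),\qquad\Phi_{-v^k}(x^k)=\Phi_{\tilde v^k}(y^k),\qquad\Phi_{-\tilde v^k}(y^k)=\nabla h^*(\zeta^{k+1}-\gamma_k\lambda).
\]
Applying \eqref{shift} four times, we obtain
\[
V_k-V_k'=2\gamma_kM_k+\big(\rho_{v^k}(x^k)-\rho_{-v^k}(x^k)\big)+\big(\rho_{\tilde v^k}(y^k)-\rho_{-\tilde v^k}(y^k)\big).
\]
By Lemma \ref{lem:rho}(iii), each of the two differences is at least $-L(2G\gamma_k)^3/(3\sigma)$. Summing over $k<N$ and using \eqref{step-change}, \eqref{jensen} and \eqref{initial} gives the first claim. For the simplex entropy the bound is at most $D/(\gamma N)+\gamma G^2/(2N)+8\gamma^2G^3\le(2+\frac14+2)G(D/N)^{2/3}$.
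\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section we show that the exponents $3/4$ and $2/3$ are exact. Let $\mathcal H_N$ be the convex hull of $\{x^k,y^k,z^k,z^{k+1}:k<N\}$. It contains the last iterate, the best iterate and every weighted average.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold for all $N\ge1$, $G>0$ and $D\in[1/N,N]$.
\begin{enumerate}[(i)]
\item Let $h$ be the simplex entropy. There exist $n=O((N/D)^{1/4})$, $G$-Lipschitz polyhedral convex functions $f$ and $g$, a minimizer $u$ of $F$ over $\Delta^n$, and a point $z^0$ with $D_h(u,z^0)\le D$, such that BDRS with \emph{any} nonincreasing step sizes satisfies
\[
F(p)-F(u)\ge c\,G(D/N)^{3/4}\qquad\text{for all }p\in\mathcal H_N .
\]
\item The same holds for BPRS, with $n=6$ and the exponent $2/3$.
\item The same holds for BDRS with the exponent $1/2$, if the simplex entropy is replaced by a suitable kernel on a compact subset of a normed space. This kernel depends on $D/N$ and is $1$-strongly convex.
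\end{enumerate}
\end{theorem}

The proof uses periodic orbits of small amplitude $r$ on which the points $x^k$ and $y^k$ lie in two distinct parallel hyperplanes.

\begin{definition}\label{def:cycle}
Fix $\mu\in\{1,2\}$ and a kernel $h_0$. An $(r,\delta)$-cycle consists of periodic sequences of dual vectors $\hat\zeta^k,\alpha^k,\beta^k$, a dual vector $\ell$ and a point $\hat u\in\operatorname{int}\dom h_0$ with the following properties. Writing $\hat x^k:=\nabla h_0^*(\hat\zeta^k-\beta^k)$ and $\hat y^k:=\nabla h_0^*(\hat\zeta^k-2\beta^k-\alpha^k)$, for all $k$ and $l$,
\begin{enumerate}[(a)]
\item $\hat\zeta^{k+1}=\hat\zeta^k-\mu(\alpha^k+\beta^k)$;
\item $\langle\beta^l,\hat x^k-\hat u\rangle=\langle\alpha^l,\hat y^k-\hat u\rangle=0$;
\item $\langle\ell,\hat x^k-\hat u\rangle=0$ and $\langle\ell,\hat y^k-\hat u\rangle=\delta$;
\item $\|\alpha^k\|_*\le r$, $\|\beta^k\|_*\le r$, $\|\ell\|_*\le1$ and $D_{h_0}(\hat u,\nabla h_0^*(\hat\zeta^0))\le r^2$.
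\end{enumerate}
\end{definition}

After rescaling $\ell$, an $(r,\delta)$-cycle is also an $(r',\delta')$-cycle whenever $r'\ge r$ and $0<\delta'\le\delta$.

\begin{lemma}\label{lem:cycles}
There is an absolute constant $c_0\in(0,1]$ such that, for every $r\in(0,1]$, the simplex entropy has
\begin{enumerate}[(i)]
\item an $(r,c_0r^3)$-cycle for $\mu=1$ on $\Delta^n$, with $n=O(1/r)$;
\item an $(r,r^2/9)$-cycle for $\mu=2$ on $\Delta^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is proved in Appendix \ref{app:cycle}. For (ii), take
\[
\hat\zeta^k=\beta^k=(-1)^k(r,-r,0),\qquad\alpha^k=0,\qquad\hat u=(\tfrac13,\tfrac13,\tfrac13),\qquad\ell=(\half,\half,-1).
\]
Then $\hat x^k=\hat u$, and (a) and (b) hold. Property (d) follows from \eqref{shift} and Lemma \ref{lem:rho}(i). Finally, $\langle\ell,\hat y^k-\hat u\rangle=(\cosh r-1)/(2\cosh r+1)\ge r^2/9$.
\end{proof}

To turn a cycle into a hard instance, we add one coordinate and tilt one of the two hyperplanes slightly, so that they meet far from the orbit. Large steps then remain on the orbit, and small steps cannot travel far enough.

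\begin{lemma}\label{lem:transfer}
Suppose that $h_0$ has an $(r,\delta)$-cycle with
\be\label{conditions}
0<\delta\le r,\qquad r^2\le\half\min\{D,1\},\qquad4Nr\delta\le D .
\ee
Let $h(x,t):=h_0(x)+h_1(t)$, where $h_1^*=\log\cosh$, and use the norm $\max\{\|x\|,|t|\}$. Then there exist $G$-Lipschitz polyhedral convex functions $f$ and $g$, a minimizer $u$, and a point $z^0$ with $D_h(u,z^0)\le D$, such that for all nonincreasing step sizes, $F-F(u)\ge G\delta/4$ on $\mathcal H_N$.
\end{lemma}

\begin{proof}
Define $T>0$ by $\log\cosh T=D/2$, and put $\kappa:=\delta/\tanh T$. We have $\tanh^2T=1-e^{-D}\ge\half\min\{D,1\}$ and $D/2=\int_0^T\tanh s\,ds\le T\tanh T$. Hence \eqref{conditions} implies
\be\label{kappa}
\kappa\le1,\qquad Nr\kappa\le T/2 .
\ee
Define
\begin{align*}
f(x,t)&:=G\max\Big\{\half|\langle\ell,x-\hat u\rangle+\kappa t|,\ r^{-1}\max_l|\langle\alpha^l,x-\hat u\rangle|\Big\},\\
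g(x,t)&:=G\max\Big\{\half|\langle\ell,x-\hat u\rangle|,\ r^{-1}\max_l|\langle\beta^l,x-\hat u\rangle|\Big\}.
\end{align*}
Both functions are polyhedral, convex and $G$-Lipschitz, and
\be\label{F-lower}
F(x,t)\ge\half G\kappa|t| .
\ee
Thus $u:=(\hat u,0)$ is a minimizer, with $F(u)=0$. We start from $\zeta^0:=(\hat\zeta^0,-T)$. By \eqref{fenchel}, $D_h(u,z^0)\le r^2+\log\cosh T\le D$.

Suppose that $\zeta^k=(\hat\zeta^k,-T)$ and $\gamma_k\ge r/G$. By (b) and (c), $g$ vanishes at $(\hat x^k,-\tanh T)$, and for all $(x,t)$,
\[
g(x,t)\ge(G/r)|\langle\beta^k,x-\hat x^k\rangle|\ge\langle\beta^k/\gamma_k,x-\hat x^k\rangle .
\]
So $(\beta^k/\gamma_k,0)\in\partial g(\hat x^k,-\tanh T)$. Likewise, $f$ vanishes at $(\hat y^k,-\tanh T)$ because $\delta=\kappa\tanh T$, and $(\alpha^k/\gamma_k,0)\in\partial f(\hat y^k,-\tanh T)$. These points and subgradients solve \eqref{mirror}. By uniqueness they are the iterates, and $\zeta^{k+1}=(\hat\zeta^{k+1},-T)$. Hence the last mirror coordinate of every iterate equals $-T$ as long as $\gamma_k\ge r/G$.

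All remaining steps have $\gamma_k<r/G$. The last coordinate of any subgradient of $g$ is zero, and that of any subgradient of $f$ has absolute value at most $G\kappa/2$. By \eqref{mirror}, each remaining iteration changes the last mirror coordinate by at most $r\kappa$. By \eqref{kappa}, the last mirror coordinates of $x^k,y^k,z^k,z^{k+1}$ are at most $-T/2$ for all $k<N$. Therefore every $(x,t)\in\mathcal H_N$ has $t\le-\tanh(T/2)\le-\half\tanh T$, and \eqref{F-lower} gives $F(x,t)\ge G\delta/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Since $D\in[1/N,N]$, we have $(D/N)^{1/2}\le\min\{D,1\}$. For (i), take $r=\half(D/N)^{1/4}$ and $\delta=c_0r^3$. For (ii), take $r=\half(D/N)^{1/3}$ and $\delta=r^2/9$. In both cases \eqref{conditions} holds, so Lemmas \ref{lem:cycles} and \ref{lem:transfer} give the required bound on $\Delta^n\times[-1,1]$.

We now move this instance to $\Delta^{2n}$, whose coordinates we index by $(i,s)$ with $s=\pm1$. Define the linear map
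\[
Pp:=\Big((p_{i,1}+p_{i,-1})_{i\le n},\ \sum_{i,s}s\,p_{i,s}\Big).
\]
It has norm at most one, and $[P^\top(\zeta,\tau)]_{i,s}=\zeta_i+s\tau$. The point of $\Delta^{2n}$ with mirror coordinates $P^\top(\zeta,\tau)$ is the product distribution of $\nabla h_0^*(\zeta)$ and $\big(\frac{1+\tanh\tau}2,\frac{1-\tanh\tau}2\big)$. The map $P$ sends it to $(\nabla h_0^*(\zeta),\tanh\tau)$. Moreover, $P^\top\partial f(Pp)\subset\partial(f\circ P)(p)$, and similarly for $g$. Hence $(P^\top\zeta^k,P^\top a^k,P^\top b^k)$ solves \eqref{mirror} for $f\circ P$, $g\circ P$ and the entropy on $\Delta^{2n}$, and $P$ maps these iterates to the previous ones. The product of $\hat u$ and $(\half,\half)$ is a minimizer. Its Bregman distance to the starting point is unchanged, because the Kullback-Leibler divergence is additive over products. This proves (i) and (ii).

For (iii), let $h_\Delta$ be a simplex entropy with a $(1,c_0)$-cycle for $\mu=1$. Put $r=\half(D/N)^{1/2}$ and $h_0(x):=r^2h_\Delta(x/r)$. This kernel is $1$-strongly convex, and $\nabla h_0^*(r\zeta)=r\nabla h_\Delta^*(\zeta)$. Multiplying $\hat\zeta^k$, $\alpha^k$, $\beta^k$ and $\hat u$ by $r$ produces an $(r,c_0r)$-cycle for $h_0$, which satisfies \eqref{conditions}. Since $h_1$ is $1$-strongly convex, so is the kernel $h$ of Lemma \ref{lem:transfer}. That lemma gives the bound $c_0Gr/4$.
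\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

For the simplex entropy, the best worst-case error attainable with nonincreasing step sizes and averaging is $\Theta(G(D/N)^{3/4})$ for BDRS and $\Theta(G(D/N)^{2/3})$ for BPRS, for all $D\in[1/N,N]$. Both rates lie strictly between those of mirror descent and of the Euclidean DRS. We also proved convergence of the BDRS iterates for monotone inclusions with an interior solution and a bounded operator $B$. This does not cover the splitting of OT into two unbounded operators, for which BDRS is known to fail in general.

Three questions remain. We do not know whether non-monotone step sizes can beat $N^{-3/4}$, whether the lower bound for BDRS holds in a fixed dimension, or whether the condition $\sum_k\gamma_k^4<\infty$ in Theorem \ref{thm:iterates} is necessary.

\begin{thebibliography}{99}\small
\bibitem{BT03} A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. \emph{Oper. Res. Lett.}, 31:167--175, 2003.
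\bibitem{BB19} R. I. Bo\c t and A. B\"ohm. An incremental mirror descent subgradient algorithm with random sweeping and proximal step. \emph{Optimization}, 68:33--50, 2019.
\bibitem{BL78} H. Br\'ezis and P.-L. Lions. Produits infinis de r\'esolvantes. \emph{Israel J. Math.}, 29:329--345, 1978.
\bibitem{CT93} G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM J. Optim.}, 3:538--543, 1993.
\bibitem{DY16} D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In \emph{Splitting Methods in Communication, Imaging, Science, and Engineering}. Springer, 2016.
\bibitem{DR56} J. Douglas and H. H. Rachford. On the numerical solution of heat conduction problems in two and three space variables. \emph{Trans. Amer. Math. Soc.}, 82:421--439, 1956.
\bibitem{Eck93} J. Eckstein. Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming. \emph{Math. Oper. Res.}, 18:202--226, 1993.
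\bibitem{HY12} B. He and X. Yuan. On the $O(1/n)$ convergence rate of the Douglas-Rachford alternating direction method. \emph{SIAM J. Numer. Anal.}, 50:700--709, 2012.
\bibitem{HT26} D. Hou and K.-C. Toh. A logarithmic-dual-update Bregman ADMM for optimal transport. arXiv:2610.08087, 2026.
\bibitem{Lem26} H. Lemley. When does BDRS converge? Counterexamples and convergence theorems for matrix scaling and optimal transport. arXiv:2612.15340, 2026.
\bibitem{LRVZ} J. Lin, L. Rosasco, S. Villa and D.-X. Zhou. Modified Fej\'er sequences and applications. arXiv:1510.04641, 2015.
\bibitem{LM79} P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.}, 16:964--979, 1979.
\bibitem{LT19} D. A. Lorenz and Q. Tran-Dinh. Non-stationary Douglas-Rachford and alternating direction method of multipliers: adaptive stepsizes and convergence. arXiv:1801.03765, 2018.
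\bibitem{Ma26a} S. Ma. Preprint on the convergence of BDRS for matrix scaling, May 2026. As described in \cite{Lem26,XM26}.
\bibitem{Ma26b} S. Ma. Preprint giving a counterexample to the convergence of BDRS, September 2026. As described in \cite{Lem26,XM26}.
\bibitem{MXZ} S. Ma, L. Xiao and R. Zhao. Bregman Douglas-Rachford splitting method. arXiv preprint, September 2025.
\bibitem{NY83} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{NK18} K. Niwa and W. B. Kleijn. Bregman monotone operator splitting. arXiv:1807.04871, 2018.
\bibitem{Roc70} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{XM26} Y. Xu and S. Ma. GPU-accelerated Bregman Douglas-Rachford splitting for discrete optimal transport. arXiv:2610.04715, 2026.
\end{thebibliography}

\appendix
\section{Construction of the Cycles for BDRS}\label{app:cycle}

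In this section we prove Lemma \ref{lem:cycles}(i). The coordinates are arranged in blocks, each of which is a discrete circle, and one step of BDRS rotates every block by one position. A rotation symmetry of this kind was used by Ma \cite{Ma26b} for matrix scaling; see the account in \cite{Lem26}. Here we need orbits of arbitrarily small amplitude, together with the separation property (c). The key point is that the conditions (b) are linear in the weights of the blocks, so they can be met exactly by a convexity argument.

\subsection{A single block}

Let $m\ge7$ be an integer and $\theta:=2\pi/m$. For a $2\pi$-periodic function $\varphi$, write
\[
[\varphi]_j:=\frac1m\sum_{l=0}^{m-1}\varphi(l\theta)e^{-\ii jl\theta}.
\]
If $\varphi$ is a trigonometric polynomial of degree at most $4$ and $j\in\{0,1,2\}$, this is the usual Fourier coefficient, and it does not depend on $m$. Let $\mathcal T$ be the real span of $\cos t,\sin t,\cos2t,\sin2t$. For $p,q\in\mathcal T$, put $s:=p+q$ and
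\[
\xi:=\theta p,\quad\beta:=\theta q,\quad d:=\theta\big(s(\cdot+\theta)-s\big),\quad\alpha:=-\beta-d,\quad X:=e^{\xi},\quad Y:=e^{\xi+d}.
\]
Then $\alpha,\beta\in\mathcal T$, and
\be\label{block}
\theta s-\beta=\xi,\qquad\theta s-2\beta-\alpha=\xi+d,\qquad\theta s-(\alpha+\beta)=\theta s(\cdot+\theta).
\ee
For $j=1,2$, define $P_j:=\overline{[\beta]_j}\,[X]_j$ and $Q_j:=-\overline{[\alpha]_j}\,[Y]_j$, and collect them in the vector
\[
\Psi_\theta(p,q):=\Big(\theta^{-2}P_j,\ \theta^{-3}\im(Q_j-P_j),\ \theta^{-4}\re(Q_j-P_j)\Big)_{j=1,2}\in(\mathbb C\times\br\times\br)^2=\br^8 .
\]

\begin{lemma}\label{lem:limit}
For fixed $p,q\in\mathcal T$, the vector $\Psi_\theta(p,q)$ converges as $\theta\to0$ to
\[
\Psi_0(p,q):=\Big(\overline{[q]_j}[p]_j,\ \ j\big(|[q]_j|^2-|[p]_j|^2\big),\ \ \half j^2|[s]_j|^2+S_j(p,q)\Big)_{j=1,2},
\]
where $S_j(p,q):=\re\big(\overline{[q]_j}\,[ps']_j+\half\overline{[s']_j}\,[p^2]_j\big)$ is a cubic form.
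\end{lemma}

\begin{proof}
Uniformly in $t$, we have $d=\theta^2s'+O(\theta^3)$ and
\be\label{expansion}
X=1+\xi+O(\theta^2),\quad Y=1+\xi+d+\half\theta^2p^2+O(\theta^3),\quad Y-X=d+\theta^3ps'+O(\theta^4).
\ee
The first expansion gives the limit of $\theta^{-2}P_j$. The other two give
\begin{align*}
Q_j-P_j&=\overline{[\beta]_j}\,[Y-X]_j+\overline{[d]_j}\,[Y]_j\\
&=\Lambda_j+\theta^4\big(\overline{[q]_j}[ps']_j+\half\overline{[s']_j}[p^2]_j\big)+O(\theta^5),
\end{align*}
where $\Lambda_j:=\overline{[\beta]_j}[d]_j+\overline{[d]_j}[\xi+d]_j$. Now $[d]_j=\theta(e^{\ii j\theta}-1)[s]_j$, so
\[
\Lambda_j=\ii j\theta^3\big(\overline{[q]_j}[s]_j-\overline{[s]_j}[p]_j\big)+O(\theta^4)=\ii j\theta^3\big(|[q]_j|^2-|[p]_j|^2\big)+O(\theta^4).
\]
This gives the second component. For the third, we use $\beta+\xi+d=\theta s(\cdot+\theta)$ to obtain the exact formula
\[
\re\Lambda_j=\re\big(\overline{[d]_j}\,[\beta+\xi+d]_j\big)=\theta^2(1-\cos j\theta)|[s]_j|^2 .
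\]
After division by $\theta^4$, this tends to $\half j^2|[s]_j|^2$.
\end{proof}

\begin{lemma}\label{lem:cone}
The convex cone generated by $\{\Psi_0(p,q):p,q\in\mathcal T\}$ is all of $\br^8$.
\end{lemma}

\begin{proof}
A convex cone other than $\br^8$ lies in a closed half-space through the origin. So suppose that $\eta_j\in\mathbb C$ and $\eta_j',\eta_j''\in\br$ satisfy, for all $p,q\in\mathcal T$,
\[
\sum_{j=1,2}\Big\{\re\big(\eta_j\overline{[q]_j}[p]_j\big)+\eta_j'\,j\big(|[q]_j|^2-|[p]_j|^2\big)+\eta_j''\big(\half j^2|[s]_j|^2+S_j(p,q)\big)\Big\}\ge0 .
\]
We must show that all coefficients vanish. Replacing $(p,q)$ by $(\tau p,\tau q)$ and letting $\tau\to\pm\infty$ shows that the cubic part $\eta_1''S_1+\eta_2''S_2$ is identically zero. We evaluate it at two points.

For $(p,q)=(\sin2t,\cos t)$, we have $ps'=-\half\cos t+\half\cos3t+\sin4t$ and $p^2=\half-\half\cos4t$. Hence $(S_1,S_2)=(-\frac18,0)$, and so $\eta_1''=0$. For $(p,q)=(\cos t+\sin2t,0)$, we have $[s']_2=1$ and $[p^2]_2=\frac14$. Hence $S_2=\frac18$, and so $\eta_2''=0$.

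The numbers $[p]_1,[p]_2,[q]_1,[q]_2\in\mathbb C$ can be prescribed freely. Taking $p=0$ gives $\eta_j'\ge0$, and taking $q=0$ gives $\eta_j'\le0$. The remaining expression is odd in $p$, so it vanishes identically, and $\eta_1=\eta_2=0$.
\end{proof}

\subsection{Combining the blocks}

\begin{proof}[Proof of Lemma \ref{lem:cycles}(i)]
Set $(p_0,q_0):=(0,0)$ and $(p_1,q_1):=(\cos t,\sin t)$. These two blocks will produce the separation $\delta$. By Lemma \ref{lem:cone}, applied to the signed coordinate vectors of $\br^8$, there are finitely many further pairs $(p_\nu,q_\nu)$, $2\le\nu\le\bar\nu$, whose images under $\Psi_0$ generate $\br^8$ as a cone. We fix them once and for all, so all constants below are absolute.

By compactness there is $\varepsilon>0$ such that $\max_{\nu\ge2}\langle\eta,\Psi_0(p_\nu,q_\nu)\rangle\ge2\varepsilon$ for every Euclidean unit vector $\eta$. By Lemma \ref{lem:limit}, for all small $\theta$ the same holds with $\Psi_\theta$ and $\varepsilon$ in place of $\Psi_0$ and $2\varepsilon$. Thus the convex hull of the vectors $\Psi_\theta(p_\nu,q_\nu)$, $\nu\ge2$, contains the ball of radius $\varepsilon$ about the origin. Since $\Psi_\theta(p_0,q_0)=0$ and $\Psi_\theta(p_1,q_1)=O(1)$, there are weights $\omega_\nu\ge0$, depending on $\theta$, such that
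\[
\omega_0=\omega_1=1,\qquad\sum_\nu\omega_\nu=O(1),\qquad\sum_\nu\omega_\nu\Psi_\theta(p_\nu,q_\nu)=0 .
\]
We discard the blocks of weight zero and attach the index $\nu$ to the quantities of block $\nu$. The last equation says exactly that
\be\label{balance}
\sum_\nu\omega_\nu P_{\nu,j}=\sum_\nu\omega_\nu Q_{\nu,j}=0,\qquad j=1,2 .
\ee

Index the coordinates of the simplex by pairs $(\nu,t)$ with $t\in\{0,\theta,\dots,(m-1)\theta\}$. Define the $m$-periodic sequences
\[
\hat\zeta^k_{\nu,t}:=\log\omega_\nu+\theta s_\nu(t+k\theta),\qquad\alpha^k_{\nu,t}:=\alpha_\nu(t+k\theta),\qquad\beta^k_{\nu,t}:=\beta_\nu(t+k\theta).
\]
By \eqref{block}, property (a) holds with $\mu=1$, and
\[
\hat x^k_{\nu,t}=\frac{\omega_\nu X_\nu(t+k\theta)}{mZ_X},\qquad\hat y^k_{\nu,t}=\frac{\omega_\nu Y_\nu(t+k\theta)}{mZ_Y},
\]
where $Z_X:=\sum_\nu\omega_\nu[X_\nu]_0$ and $Z_Y:=\sum_\nu\omega_\nu[Y_\nu]_0$. Put $\hat u_{\nu,t}:=\omega_\nu[X_\nu]_0/(mZ_X)$.

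We verify (b). The functions $\alpha_\nu$ and $\beta_\nu$ have mean zero, and $\hat u$ is constant on each block. Hence $\langle\alpha^l,\hat u\rangle=\langle\beta^l,\hat u\rangle=0$. Since $\beta_\nu\in\mathcal T$, Parseval's identity and \eqref{balance} give
\[
\langle\beta^l,\hat x^k\rangle=\frac2{Z_X}\re\sum_{j=1,2}e^{\ii j(k-l)\theta}\sum_\nu\omega_\nu P_{\nu,j}=0 .
\]
The same computation with $Q_{\nu,j}$ gives $\langle\alpha^l,\hat y^k\rangle=0$.

For (c), let $\ell$ equal $\half$ on block $1$, $-\half[X_1]_0$ on block $0$, and zero elsewhere. Since $X_0=Y_0=1$, we have $\langle\ell,\hat x^k\rangle=\langle\ell,\hat u\rangle=0$. Moreover, $[d_1]_0=0$ and $[p_1s_1']_0=\half$. By \eqref{expansion},
\[
\langle\ell,\hat y^k\rangle=\frac{[Y_1-X_1]_0}{2Z_Y}=\frac{\theta^3+O(\theta^4)}{4Z_Y}.
\]
This number is independent of $k$. As $Z_Y=O(1)$, it is at least $c_1\theta^3$ for small $\theta$, with an absolute constant $c_1>0$.

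For (d), note that $\|\ell\|_\infty\le1$ for small $\theta$, and that $\|\alpha^k\|_\infty$ and $\|\beta^k\|_\infty$ are $O(\theta)$. Modulo constants, $\hat\zeta^0-\nabla h_0(\hat u)$ has the entries $\theta s_\nu(t)-\log[X_\nu]_0=O(\theta)$. By \eqref{shift} and Lemma \ref{lem:rho}(i), $D_{h_0}(\hat u,\nabla h_0^*(\hat\zeta^0))=O(\theta^2)$.

We have shown that there are absolute constants $c_2$ and $m_0$ such that a $(c_2\theta,c_1\theta^3)$-cycle exists in dimension $O(m)$ for every $m\ge m_0$. Given $r\in(0,1]$, choose $m:=\lceil\max\{m_0,2\pi c_2\}/r\rceil$. Then $c_2\theta\le r$, and $\theta/r$ is bounded below by a positive absolute constant. Rescaling $\ell$ gives the required $(r,c_0r^3)$-cycle.
\end{proof}

\end{document}
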